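\documentclass[leqno]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\numberwithin{equation}{section}
\newcommand{\mesh}{\mathbb T}
\newcommand{\cN}{\mathcal N}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\T}{\intercal}

\title[A uniform preconditioner for reaction-diffusion systems]{A uniform linear-cost preconditioner for singularly perturbed reaction-diffusion systems with arbitrary accretive reaction matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We construct a multilevel preconditioner for interior penalty discretizations of reaction-diffusion systems with Dirichlet conditions on conforming, shape regular meshes. The reaction matrix may be any bounded measurable field with positive semidefinite symmetric part. Its size, rank and kernel may change arbitrarily from point to point. For fixed polynomial degree and bounded spatial contrast of each diffusion coefficient, conjugate gradients in the symmetric case and GMRES in general converge at a rate independent of the reaction, the number of groups and the mesh size. The cost of the preconditioner is linear in the number of cells. Counterexamples show that the usual two-level and V-cycle methods with additive cell-wise smoothers lack this robustness.

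\smallskip\noindent
65N55, 65N30, 65F08, 65F10
\end{abstract}

\maketitle

\section{Introduction}

In this paper, we solve discretized systems of diffusion equations coupled by a stiff, possibly singular reaction matrix $\varepsilon^{-1}\Sigma(x)$ at a cost that does not depend on this matrix. Our main assumption is that $\Sigma(x)$ is \emph{accretive}, that is, that its symmetric part is positive semidefinite.

Such systems describe multigroup radiation transport and fast chemical reactions. The kernel of $\Sigma(x)$ is called the inertial subspace. Solution components in this subspace diffuse over long distances, while the others are damped over short ones. For a single equation, a coarse level has to record only how strong the damping is. For a system it must also follow the direction of the undamped components. This direction may turn, or change its dimension, on scales that no coarse mesh resolves.

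Lucero Lorca and Kanschat \cite{LK} observed that an interior penalty discontinuous Galerkin (IP-DG) discretization makes the reaction term block diagonal. They proposed two-level methods and V-cycles whose smoothers solve the full system on each cell, with the goal of iteration counts independent of the mesh and of the reaction. They treat smooth symmetric M-matrices with zero row sums, and their experiments show flat iteration counts. For general space dependent reactions, however, the standard coarse spaces are insufficient. We show that the V-cycle estimate stated in \cite{LK} cannot hold uniformly in the mesh and in $\varepsilon$ for the additive smoother and all coefficients of that class. We also show that a turning kernel defeats the two-level additive method.

Other known results cover parts of the problem. Kolev, Xu and Zhu \cite{KXZ} analyze multilevel methods for a scalar equation with coefficients resolved by the coarsest mesh. The aggregation method of Napov and Notay \cite{NN} has a guaranteed rate for symmetric M-matrices with nonnegative row sums. Spectral coarse spaces apply to general symmetric problems, but their dimension is determined by local eigenvalue problems, and the multilevel bounds require a stabilized cycle \cite{Willems} or grow with the number of levels \cite{BSSS}. For a symmetric reaction and equal diffusion coefficients, the lowest order finite difference matrix is block diagonally dominant. Kyng et al.\ \cite{KLPSS} solve such systems, with a fixed number of groups, in linear time up to logarithmic factors. They also obtain approximate factorizations of linear size in polynomial time. In the nonsymmetric case, Tu, Zeng and Zhang \cite{TZZ} analyze a two-level method for a scalar equation with a constant complex reaction coefficient. We know of no earlier method with linear cost and a uniform rate for arbitrary positive semidefinite reaction matrices, even with two groups.

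Our construction combines two known ideas. The first is the elimination from fine to coarse scales by a Riccati recursion, due to Chou, Willsky and Benveniste \cite{CWB}. Luettgen, Karl and Willsky \cite{LKW} applied it to optical flow, which is a system of our type, after replacing the Laplacian by a different operator defined on a tree. The second is the representation of the Laplacian by overlapping hat functions on all levels \cite{BPX}, here on auxiliary Cartesian grids as in \cite{Xu,GWX}. Overlap makes the exact recursion nonlocal. We keep it local by lumping the reaction on every level, and we give each node an affine function as its unknown, as in the partition of unity method \cite{MB}. The lumping errors are then summable over the levels, whatever the reaction. With constants in place of affine functions, a turning kernel costs a factor proportional to the number of levels.

Our main result is Theorem \ref{thm:main}. It states that the preconditioner is the exact inverse of the given reaction term plus a form that is uniformly coercive and bounded in the discrete $H^1$ norm. Uniform convergence follows in Theorem \ref{thm:sym} for symmetric reactions and in Theorem \ref{thm:gmres} for all accretive ones, with no bound on their skew part. The rates depend on the dimension, the polynomial degree, the shape regularity, the penalty parameter and the spatial contrast of the diffusion coefficients. Theorem \ref{thm:eq} extends the result to sufficiently short time steps of conservative systems with cell-wise constant rates and an equilibrium whose logarithm is Lipschitz.

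Section \ref{sec:model} describes the problem and its discretization. Section \ref{sec:prec} defines and analyzes the preconditioner, and Section \ref{sec:ex} contains the counterexamples.

\section{Model problem}\label{sec:model}

Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a connected Lipschitz polyhedron with boundary $\Gamma$. We scale it so that it lies in $(0,1)^d$ and touches two opposite faces of this cube. We consider $G$ equations
\begin{equation}\label{eq:pde}
-\nabla\cdot(\eta_g\nabla u_g)+\frac1\varepsilon(\Sigma u)_g=f_g\ \text{ in }\Omega,\qquad u_g=0\ \text{ on }\Gamma,\qquad g=1,\dots,G,
\end{equation}
where $\varepsilon>0$, $\Sigma\in L^\infty(\Omega;\mathbb R^{G\times G})$, and $y\cdot\Sigma(x)y\ge0$ for all $y\in\mathbb R^G$.

We assume $1\le\eta_g\le\lambda$. This restricts the variation of each coefficient in space, but not the ratios between groups. Indeed, if $\bar\eta_g\le\eta_g\le\lambda\bar\eta_g$ with constants $\bar\eta_g>0$, we take $\bar\eta_g^{1/2}u_g$ as the unknown and divide equation $g$ by $\bar\eta_g^{1/2}$. This changes $\Sigma$ by a congruence, which preserves symmetry and accretivity.

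We write $(\cdot,\cdot)_\omega$ and $\|\cdot\|_\omega$ for the $L^2(\omega)$ inner product and norm, summed over the groups. The subscript is omitted for the whole domain of a function.

\subsection{Discrete problem}

Let $\mesh_h$ be a conforming mesh of $N$ simplices, quadrilaterals or hexahedra. A cell $\kappa$ has diameter $h_\kappa$ and is the image of the reference cell under an affine or $d$-linear map $\Phi_\kappa$. By shape regularity we mean that the maps $h_\kappa^{-1}\Phi_\kappa$ are uniformly bi-Lipschitz and that touching cells have comparable diameters. The mesh need not be quasi-uniform or obtained by refinement. Let $x_\kappa$ be the image of the barycenter of the reference cell. Then $\kappa$ contains a ball around $x_\kappa$ with radius comparable to $h_\kappa$.

Let $X_\kappa$ be the space of $\mathbb R^G$-valued mapped polynomials of degree $p\ge1$ on $\kappa$, and let $V_h=\bigoplus_\kappa X_\kappa$. We denote the sets of interior and boundary faces by $\mathbb F^I$ and $\mathbb F^B$, the diameter of a face by $h_F$, and jumps and averages by $[\cdot]$ and $\{\cdot\}$. On $\Gamma$ both mean the trace. Set
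\begin{gather*}
|v|_h^2=\sum_{\kappa}\|\nabla v\|_\kappa^2+\sum_{F\in\mathbb F^I}h_F^{-1}\|[v]\|_F^2,\qquad
\gamma(u,v)=\sum_{F\in\mathbb F^B}h_F^{-1}(u,v)_F,\\
\|v\|_h^2=|v|_h^2+\gamma(v,v).
\end{gather*}
For $\eta=\operatorname{diag}(\eta_g)$ continuous on each closed cell, the IP-DG form is
\begin{multline*}
a_h(u,v)=\sum_\kappa(\eta\nabla u,\nabla v)_\kappa\\
+\sum_{F\in\mathbb F^I\cup\mathbb F^B}\Big(\frac{\delta_{\rm IP}}{h_F}([u],[v])_F-(\{\eta\partial_nu\},[v])_F-([u],\{\eta\partial_nv\})_F\Big).
\end{multline*}
We fix $\delta_{\rm IP}$ so large that
\begin{equation}\label{eq:ah}
a_h(v,v)\ge c_a\|v\|_h^2,\qquad |a_h(u,v)|\le C_a\|u\|_h\|v\|_h,
\end{equation}
see \cite{Arnold,DE}. Since $a_h$ does not couple the groups, the positive constants $c_a$ and $C_a$ depend only on $d$, $p$, $\lambda$, $\delta_{\rm IP}$ and the shape regularity. The discrete problem is to find $u\in V_h$ with
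\begin{equation}\label{eq:disc}
\cA_h(u,v):=a_h(u,v)+r(u,v)=(f,v)\qquad\forall v\in V_h,
\end{equation}
where $r(u,v)=\varepsilon^{-1}(\Sigma u,v)$. We use only the following property of $r$, which also holds after quadrature with positive weights.

\begin{assumption}[Local accretive reaction]\label{ass:r}
There are bilinear forms $r_\kappa$ on $X_\kappa$ such that $r(u,v)=\sum_\kappa r_\kappa(u|_\kappa,v|_\kappa)$ and $r_\kappa(v,v)\ge0$ for all $v\in X_\kappa$.
\end{assumption}

We identify a bilinear form $b$ with the operator $u\mapsto b(u,\cdot)$. The constants hidden in $\lesssim$ and $\simeq$ depend only on $d$, $p$ and the shape regularity, and on $c_a$ and $C_a$ where $a_h$ is involved. All trace, inverse and approximation inequalities are applied to each group separately, so their constants do not depend on $G$.

The next lemma is standard; compare \cite{KP}.

\begin{lem}\label{lem:dg}
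Let $v\in V_h$. There is $w\in H_0^1(\Omega)^G$ with
\begin{equation}\label{eq:enrich}
\|\nabla w\|^2+\sum_\kappa h_\kappa^{-2}\|v-w\|_\kappa^2\lesssim\|v\|_h^2.
\end{equation}
In particular $\|v\|\lesssim\|v\|_h$. Conversely, for every $w\in H^1(\mathbb R^d)^G$,
\begin{equation}\label{eq:converse}
|v|_h^2\lesssim\|\nabla w\|^2+\sum_\kappa h_\kappa^{-2}\|v-w\|_\kappa^2.
\end{equation}
\end{lem}

\begin{proof}
Let $v^0_\kappa$ be the mean of $v$ on $\kappa$. For a face $F$ between $\kappa_+$ and $\kappa_-$, the trace and Poincar\'e inequalities give
\begin{equation}\label{eq:means}
h_F^{d-2}|v^0_{\kappa_+}-v^0_{\kappa_-}|^2\lesssim\|\nabla v\|_{\kappa_+}^2+\|\nabla v\|_{\kappa_-}^2+h_F^{-1}\|[v]\|_F^2=:|v|_{h,F}^2.
\end{equation}
The same holds on boundary faces with the terms for $\kappa_-$ omitted. Let $w$ be the continuous finite element function of degree one that vanishes on $\Gamma$ and takes, at each interior vertex, the value $v^0_\kappa$ of one adjacent cell. The boundedly many cells around a vertex are connected through faces. Around a boundary vertex, they are also connected to a boundary face. Hence each vertex value of $w-v^0_\kappa$ on $\kappa$ is a sum of boundedly many nearby differences of the form \eqref{eq:means}. Scaling and summation give \eqref{eq:enrich}.

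For \eqref{eq:converse}, apply the inverse inequality to $v$ minus the mean of $w$ on $\kappa$. This gives $\|\nabla v\|_\kappa\lesssim h_\kappa^{-1}\|v-w\|_\kappa+\|\nabla w\|_\kappa$. On interior faces $[v]=[v-w]$, and the trace inequality bounds these terms.
\end{proof}

\section{Preconditioners}\label{sec:prec}

We first define the method and state its main properties. We then derive an algebraic identity for it, which reduces the analysis to two estimates that do not involve the reaction.

\subsection{Multilevel preconditioner}\label{sec:def}

Let $h_\ell=2^{-\ell}$ for $\ell\ge0$. A \emph{node} $z$ of level $\ell$ has a position $x_z\in h_\ell\mathbb Z^d$ and a piecewise $d$-linear hat function $\phi_z$ on this grid. Nodes of different levels are regarded as distinct. We put $h_z=h_\ell$ and $\omega_z=x_z+[-2h_\ell,2h_\ell]^d$. Since the grids are nested,
\begin{equation}\label{eq:refine}
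\phi_{z'}=\sum_{z\text{ of level }\ell}\phi_{z'}(x_z)\,\phi_z\qquad\text{if $z'$ has level at most $\ell$.}
\end{equation}

For a cell $\kappa$, put $\omega_\kappa=\kappa$, and let $\ell(\kappa)$ be the largest $\ell\ge0$ with $h_\ell\ge h_\kappa$, or zero if $h_\kappa>1$. The \emph{parents} of $\kappa$ are the nodes $z$ of level $\ell(\kappa)$ with $\phi_z(x_\kappa)>0$. The parents of a node $i$ of level $\ell\ge1$ are the nodes $z$ of level $\ell-1$ with $\phi_z(x_i)>0$. Let $\cN$ be the set of all ancestors of cells, and $\cN_\ell$ the set of those of level $\ell$.

From now on, $i$ ranges over $\mesh_h\cup\cN$ and $z$ over $\cN$. Set $\theta_{iz}=\phi_z(x_i)$ if $z$ is a parent of $i$, and $\theta_{iz}=0$ otherwise. Each $i\notin\cN_0$ has at most $2^d$ parents, and
\begin{equation}\label{eq:parents}
\sum_z\theta_{iz}=1,\qquad \omega_i\subset\omega_z\ \text{ and }\ h_i\simeq h_z\quad\text{if }\theta_{iz}>0.
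\end{equation}
This graph depends only on the mesh.

Every node carries the same space $X_z=\mathbb P_1^G$ of affine maps $\mathbb R^d\to\mathbb R^G$. The transfer $J_i:\mathbb P_1^G\to X_i$ is the identity if $i$ is a node. For a cell, $J_\kappa q$ is the constant $q(x_\kappa)$. We equip $X_i$ with the inner product and norm
\[
\langle u,v\rangle_i=h_i^{-2}(u,v)_{\omega_i},\qquad |u|_i^2=\langle u,u\rangle_i.
\]
We fix bases and write bilinear forms on $X_i$ as $v^\T Su$. Let $M_i$ be the matrix of $\langle\cdot,\cdot\rangle_i$.

The form $r+\gamma$ does not couple different cells. Let $S_\kappa$ be its block on $\kappa$. Passing from children to parents, define
\begin{equation}\label{eq:riccati}
D_i=M_i+S_i,\qquad Y_i=M_i-M_iD_i^{-1}M_i,\qquad S_z=\sum_i\theta_{iz}J_i^\T Y_iJ_i.
\end{equation}
The matrix $Y_i$ is the Yosida approximation of $S_i$. In the symmetric case it is the parallel sum \cite{AD} of $S_i$ and $M_i$. It leaves weak reactions almost unchanged and limits strong ones to the size of the diffusion on the scale $h_i$.

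For a family $\bu=(u_i)$ with $u_i\in X_i$, we write
\[
\bar u_i=\sum_z\theta_{iz}J_iu_z,
\]
so that $\bar u_i=0$ on level zero. We call $\bu$ an \emph{extension} of the function $u=(u_\kappa)\in V_h$. The preconditioner $\cB$ acts on a residual $f=(f_\kappa)\in V_h'$ as follows.
\begin{enumerate}
\item From children to parents, compute $f_z=\sum_i\theta_{iz}J_i^\T M_iD_i^{-1}f_i$.
\item From parents to children, solve $D_iu_i=f_i+M_i\bar u_i$.
\item Let $\cB f=(u_\kappa)$.
\end{enumerate}
Within one level, all solves are independent of each other.

\begin{thm}\label{thm:main}
Let Assumption \ref{ass:r} hold. Then $\cB$ is well defined, and
\[
\cB=(\tilde a+r)^{-1}
\]
with a bilinear form $\tilde a$ on $V_h$ that satisfies
\begin{equation}\label{eq:atilde}
\tilde a(v,v)\ge c_0\|v\|_h^2,\qquad|\tilde a(u,v)|\le C_0\|u\|_h\|v\|_h.
\end{equation}
The form $\tilde a$ depends on $r$ and is symmetric if $r$ is. The constants $c_0,C_0>0$ depend only on $d$, $p$ and the shape regularity. Given the graph and the blocks $S_\kappa$, the setup takes $O(NG^3)$ arithmetic operations, and one application of $\cB$ takes $O(NG^2)$.
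\end{thm}

These costs have the same order as those of the cell-wise smoother of \cite{LK} with dense blocks. We prove the theorem in Section \ref{sec:appl}. Its first consequence is immediate.

\begin{thm}\label{thm:sym}
Let Assumption \ref{ass:r} hold with $r$ symmetric. Then $\cB$ is symmetric positive definite, and the eigenvalues of $\cB\cA_h$ lie in
\[
\big[\min\{1,c_a/C_0\},\ \max\{1,C_a/c_0\}\big].
\]
Preconditioned conjugate gradients therefore reduce the energy error by a factor $\tau\in(0,1/2)$ in $O(NG^2\log\tau^{-1})$ operations, uniformly in $\Sigma$ and $\varepsilon$.
\end{thm}

\begin{proof}
Compare the quadratic forms $a_h+r$ and $\tilde a+r$ by \eqref{eq:ah} and \eqref{eq:atilde}.
\end{proof}

\subsection{Block factorization}

\begin{lem}\label{lem:yosida}
Under Assumption \ref{ass:r}, all $S_i$ and $Y_i$ are accretive, all $D_i$ are invertible, and
\begin{equation}\label{eq:yosida}
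|v^\T Y_iu|\le(u^\T Y_iu)^{1/2}\,|v|_i\qquad\forall u,v\in X_i.
\end{equation}
If $r$ is symmetric, so are these matrices.
\end{lem}

\begin{proof}
Suppose that $S_i$ is accretive, as it is for cells. Then $D_i$ is invertible. The vector $y=D_i^{-1}M_iu$ satisfies $Y_iu=M_i(u-y)=S_iy$. Hence
\[
u^\T Y_iu=(u-y)^\T M_i(u-y)+y^\T S_iy\ge|u-y|_i^2,
\]
while $|v^\T Y_iu|\le|u-y|_i|v|_i$. This proves \eqref{eq:yosida} and the accretivity of $Y_i$. By \eqref{eq:riccati}, accretivity and symmetry pass from children to parents.
\end{proof}

For two families define $\cH=\sum_i\cH_i$, where
\begin{equation}\label{eq:H}
\cH_i(\bu,\bv)=\langle u_i-\bar u_i,v_i-\bar v_i\rangle_i+\sum_z\theta_{iz}(J_iv_z-\bar v_i)^\T Y_i(J_iu_z-\bar u_i).
\end{equation}
The first term represents the diffusion. The second is the error made by distributing $Y_i$ among the parents without coupling them.

\begin{lem}\label{lem:fact}
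The family $\bu$ computed in the evaluation of $\cB f$ satisfies
\begin{equation}\label{eq:extended}
\cH(\bu,\bv)+\gamma(u,v)+r(u,v)=\sum_\kappa v_\kappa^\T f_\kappa
\end{equation}
for every $v\in V_h$ and every extension $\bv$ of $v$.
\end{lem}

\begin{proof}
By \eqref{eq:parents}, the sum in \eqref{eq:H} equals $\sum_z\theta_{iz}v_z^\T J_i^\T Y_iJ_iu_z-\bar v_i^\T Y_i\bar u_i$. Inserting the definition of $Y_i$ in the last term and expanding, we obtain for arbitrary families
\begin{multline}\label{eq:local}
\cH_i(\bu,\bv)+v_i^\T S_iu_i\\
=(v_i-D_i^{-\T}M_i\bar v_i)^\T(D_iu_i-M_i\bar u_i)+\sum_z\theta_{iz}v_z^\T J_i^\T Y_iJ_iu_z.
\end{multline}
Sum over $i$. The last terms add up to $\sum_zv_z^\T S_zu_z$, which cancels against the same sum on the left. What remains on the left is the left side of \eqref{eq:extended}. By steps (2) and (1), what remains on the right is
\[
\sum_iv_i^\T f_i-\sum_i\bar v_i^\T M_iD_i^{-1}f_i=\sum_iv_i^\T f_i-\sum_zv_z^\T f_z=\sum_\kappa v_\kappa^\T f_\kappa.\qedhere
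\]
\end{proof}

We compare $\cH$ with two quadratic forms that are independent of the reaction:
\[
\Xi(\bu)=\sum_i|u_i-\bar u_i|_i^2,\qquad
\cE(\bv)=\sum_{z\in\cN_0}|v_z|_z^2+\sum_{i,z}\theta_{iz}|v_i-J_iv_z|_i^2.
\]
The form $\Xi$ is positive definite, since $u_i=\bar u_i$ for all $i$ implies $\bu=0$ by induction from level zero.

\begin{lem}\label{lem:sandwich}
For all families $\bu$ and $\bv$,
\[
\cH(\bu,\bu)\ge\Xi(\bu),\qquad|\cH(\bu,\bv)|\le\cH(\bu,\bu)^{1/2}\,\cE(\bv)^{1/2}.
\]
\end{lem}

\begin{proof}
The first bound holds because the $Y_i$ are accretive. By \eqref{eq:yosida} and the Cauchy--Schwarz inequality,
\[
|\cH(\bu,\bv)|^2\le\cH(\bu,\bu)\sum_i\Big(|v_i-\bar v_i|_i^2+\sum_z\theta_{iz}|J_iv_z-\bar v_i|_i^2\Big).
\]
On level zero the bracket is $|v_i|_i^2$. Otherwise $\bar v_i$ is the weighted mean of the $J_iv_z$, and the bracket equals $\sum_z\theta_{iz}|v_i-J_iv_z|_i^2$.
\end{proof}

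\subsection{Application to the discrete problem}\label{sec:appl}

It remains to compare $\cE$ and $\Xi$ with the discrete $H^1$ norm and to count the nodes. Affine functions are needed in the first of these steps. Estimate \eqref{eq:beta} below is the $L^2$ case of an inequality of Dorronsoro \cite{Dorronsoro}; we include its proof.

\begin{lem}[Stable decomposition]\label{lem:stable}
Every $v\in V_h$ has an extension $\bv$ with $\cE(\bv)\lesssim\|v\|_h^2$.
\end{lem}

\begin{proof}
Take $w$ from \eqref{eq:enrich} and extend it by zero. Let $v_z$ be the $L^2(\omega_z)$-projection of $w$ onto $\mathbb P_1^G$, and put $\beta_z=h_z^{-1}\|w-v_z\|_{\omega_z}$. We claim that
\begin{equation}\label{eq:beta}
\sum_z\beta_z^2\lesssim\|\nabla w\|^2.
\end{equation}
Let $w^\ell$ be obtained by restricting the Fourier transform $\hat w$ to $|\zeta|\le2^\ell$. For $z\in\cN_\ell$, the Bramble--Hilbert lemma gives
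\[
\beta_z\lesssim2^\ell\|w-w^\ell\|_{\omega_z}+2^{-\ell}\|\nabla^2w^\ell\|_{\omega_z}.
\]
The cubes $\omega_z$ of one level have bounded overlap. By Plancherel's theorem,
\[
\sum_z\beta_z^2\lesssim\int_{\mathbb R^d}|\hat w|^2\Big(\sum_{2^\ell<|\zeta|}4^\ell+|\zeta|^4\sum_{2^\ell\ge|\zeta|}4^{-\ell}\Big)d\zeta\lesssim\int_{\mathbb R^d}|\zeta|^2|\hat w|^2\,d\zeta,
\]
which is \eqref{eq:beta}.

There are three kinds of terms in $\cE(\bv)$. The at most $2^d$ nodes of level zero satisfy $|v_z|_z\le\|w\|\le\|\nabla w\|$. If $z$ is a parent of a node $i$, then $|v_i-v_z|_i\le\beta_i+2\beta_z$ by \eqref{eq:parents}. Each $z$ has at most $3^d$ such children, so these terms are bounded by \eqref{eq:beta}.

Finally, let $z$ be a parent of a cell $\kappa$, and let $v^0_\kappa$ be the mean of $v$ on $\kappa$. The inverse inequality for the affine function $v^0_\kappa-v_z$ gives
\begin{align*}
\|v-v_z(x_\kappa)\|_\kappa&\lesssim\|v-v^0_\kappa\|_\kappa+\|v^0_\kappa-v_z\|_\kappa\\
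&\lesssim h_\kappa\|\nabla v\|_\kappa+\|v-w\|_\kappa+\|w-v_z\|_\kappa.
\end{align*}
The cells with parent $z$ are disjoint subsets of $\omega_z$ with $h_\kappa\simeq h_z$. Thus
\[
\sum_{\kappa,z}\theta_{\kappa z}|v_\kappa-J_\kappa v_z|_\kappa^2\lesssim|v|_h^2+\sum_\kappa h_\kappa^{-2}\|v-w\|_\kappa^2+\sum_z\beta_z^2\lesssim\|v\|_h^2.\qedhere
\]
\end{proof}

\begin{lem}[Stable reconstruction]\label{lem:recon}
Every extension $\bu$ of $u\in V_h$ satisfies $|u|_h^2\lesssim\Xi(\bu)$.
\end{lem}

\begin{proof}
Put $\xi_i=u_i-\bar u_i$, and define functions on $\mathbb R^d$ by
\[
w_k(x)=\sum_{z\in\cN_k}\phi_z(x)\xi_z(x),\qquad W_\ell=\sum_{k\le\ell}w_k,\qquad W=\sum_kw_k.
\]
Induction on $\ell$, using \eqref{eq:refine}, gives the identity of affine functions
\begin{equation}\label{eq:unroll}
u_y=\sum_{k\le\ell}\sum_{z\in\cN_k}\phi_z(x_y)\,\xi_z\qquad(y\in\cN_\ell).
\end{equation}
Averaging over the parents of a cell and using \eqref{eq:refine} again, we find
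\begin{equation}\label{eq:cellvalue}
u|_\kappa=\xi_\kappa+W_{\ell(\kappa)}(x_\kappa).
\end{equation}

The function $w_k$ is continuous and has compact support. On each grid cube of level $k$ it is a polynomial of degree at most two in each variable. Put $t_k=h_k^{-1}\|w_k\|$. By convexity $|w_k|^2\le\sum_{z\in\cN_k}\phi_z|\xi_z|^2$, so $\sum_kt_k^2\le\Xi(\bu)$.

Let $j\le k$, and let $Q$ be a grid cube of level $j$. Integration by parts and the inverse inequalities on the two grids give
\begin{align*}
|(\nabla w_j,\nabla w_k)_Q|&\le\|\Delta w_j\|_Q\|w_k\|_Q+\|\partial_nw_j\|_{\partial Q}\|w_k\|_{\partial Q}\\
&\lesssim h_j^{-3/2}h_k^{-1/2}\|w_j\|_Q\|w_k\|_Q.
\end{align*}
Summing over $Q$ yields the usual strengthened Cauchy--Schwarz inequality $|(\nabla w_j,\nabla w_k)|\lesssim2^{-(k-j)/2}t_jt_k$. Moreover, $h_\ell^{-1}\|W-W_\ell\|\le\sum_{k>\ell}2^{\ell-k}t_k$. Young's inequality for sequences now shows that
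\begin{equation}\label{eq:W}
\|\nabla W\|^2+\sum_\ell h_\ell^{-2}\|W-W_\ell\|^2\lesssim\Xi(\bu).
\end{equation}

Fix a cell $\kappa$, write $\ell=\ell(\kappa)$, and let $W^0$ be the mean of $W$ on $\kappa$. The point $x_\kappa$ is a corner of a cube with side comparable to $h_\kappa$ that lies both in $\kappa$ and in one grid cube of level $\ell$. The inverse inequality on this cube gives
\[
|\kappa|^{1/2}|W_\ell(x_\kappa)-W^0|\lesssim\|W_\ell-W^0\|_\kappa.
\]
Together with \eqref{eq:cellvalue} and the Poincar\'e inequality, this yields
\[
\|u-W\|_\kappa\lesssim\|\xi_\kappa\|_\kappa+\|W-W_{\ell(\kappa)}\|_\kappa+h_\kappa\|\nabla W\|_\kappa.
\]
The cells are disjoint and $h_\kappa\simeq h_{\ell(\kappa)}$, so \eqref{eq:W} implies
\begin{equation}\label{eq:uW}
\sum_\kappa h_\kappa^{-2}\|u-W\|_\kappa^2\lesssim\Xi(\bu).
\end{equation}
The result follows from \eqref{eq:converse} with $w=W$.
\end{proof}

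\begin{lem}\label{lem:count}
The number of nodes satisfies $\#\cN\lesssim N$.
\end{lem}

\begin{proof}
Levels $0$, $1$ and $2$ contain boundedly many nodes. A node $z\in\cN_\ell$ with $\ell\ge3$ has a descendant cell $\kappa_0\subset\omega_z$ with $h_{\kappa_0}\le h_\ell$. The cube $\omega_z'=x_z+[-3h_\ell,3h_\ell]^d$ does not contain $\Omega$. Since $\Omega$ is connected, there is a chain $\kappa_0,\dots,\kappa_n$ of distinct, successively touching cells in which $\kappa_n$ is the first that has diameter above $h_\ell$ or is not contained in $\omega_z'$. In both cases the diameters add up to at least $h_\ell$. As $h_{\kappa_n}\simeq h_{\kappa_{n-1}}$, we obtain
\[
\sum_{\kappa\subset\omega_z',\ h_\kappa\le h_\ell}h_\kappa\gtrsim h_\ell.
\]
A cell lies in at most $7^d$ cubes $\omega_z'$ of one level. Therefore $\#\cN_\ell\lesssim\sum_{h_\kappa\le h_\ell}h_\kappa/h_\ell$. In the sum of these bounds over $\ell$, each cell contributes at most $2$.
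\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:yosida}, $\cB$ is well defined. By Lemma \ref{lem:sandwich}, $\cH$ is coercive. Hence every $u\in V_h$ has a unique extension $\bu$ such that $\cH(\bu,\bv)=0$ for all extensions $\bv$ of zero. With this extension, set
\[
\tilde a(u,v)=\cH(\bu,\bv)+\gamma(u,v).
\]
The value does not depend on the choice of the extension $\bv$ of $v$. If $r$ is symmetric, then so are $\cH$ and $\tilde a$.

Choosing $\bv=\bu$ and using Lemmas \ref{lem:sandwich} and \ref{lem:recon}, we get
\[
\tilde a(u,u)\ge\Xi(\bu)+\gamma(u,u)\ge c_0\|u\|_h^2.
\]
Choosing $\bv$ from Lemma \ref{lem:stable} instead, we get
\[
|\tilde a(u,v)|^2\le\tilde a(u,u)\big(\cE(\bv)+\gamma(v,v)\big)\le C_0\,\tilde a(u,u)\|v\|_h^2.
\]
The case $v=u$ shows that $\tilde a(u,u)\le C_0\|u\|_h^2$, and \eqref{eq:atilde} follows.

Equation \eqref{eq:extended} with $v=0$ shows that the algorithm computes exactly this extension of $u=\cB f$. For general $v$, the same equation says that $(\tilde a+r)u=f$. The operation counts follow from Lemma \ref{lem:count}, since every block has size $O(G)$ and every index has at most $2^d$ parents.
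\end{proof}

\subsection{Nonsymmetric reactions}

For later use, we allow a mass term and a nonsymmetric diffusion form. For $\mu\ge0$, let $\|v\|_{h,\mu}^2=\|v\|_h^2+\mu\|v\|^2$. Problem \eqref{eq:disc} is the case $\mu=0$, $b=a_h$ of the next theorem.

\begin{thm}\label{thm:gmres}
Let Assumption \ref{ass:r} hold, and let the bilinear form $b$ satisfy
\begin{equation}\label{eq:b}
b(v,v)\ge c_b\|v\|_{h,\mu}^2,\qquad|b(u,v)|\le C_b\|u\|_{h,\mu}\|v\|_{h,\mu}
\end{equation}
with $c_b>0$. Build $\cB$ from the reaction form $r+\mu(\cdot,\cdot)$. Then GMRES for $\cB(b+r)u=\cB f$, in the inner product of $\|\cdot\|_{h,\mu}$, satisfies
\[
\|u-u^k\|_{h,\mu}\le C\rho^k\|u-u^0\|_{h,\mu}.
\]
Moreover, there is a restart length $k_0$ for which every cycle of restarted GMRES halves the preconditioned residual. The constants $C$, $\rho<1$ and $k_0$ depend only on $c_b$, $C_b$, $c_0$ and $C_0$.
\end{thm}

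\begin{proof}
By Theorem \ref{thm:main}, $\cB=(\tilde b+r)^{-1}$ with $\tilde b=\tilde a+\mu(\cdot,\cdot)$. The form $\tilde b$ and all the forms $b_t=(b+t\tilde b)/(1+t)$, $t\ge0$, satisfy \eqref{eq:b} with the constants $c_1=\min\{1,c_0,c_b\}$ and $C_1=\max\{1,C_0,C_b\}$. Adding $r$ preserves their coercivity. For $\cP=\cB(b+r)$ we have
\[
\cP=I+(\tilde b+r)^{-1}(b-\tilde b),\qquad
(\cP+t)^{-1}=\frac{I+(b_t+r)^{-1}(\tilde b-b_t)}{1+t}.
\]
In the operator norm induced by $\|\cdot\|_{h,\mu}$, it follows that
\[
\|\cP\|\le K,\qquad\|(\cP+t)^{-1}\|\le K\quad(t\ge0),\qquad K=1+2C_1/c_1.
\]
These bounds persist on the complexification of $V_h$. Let
\[
Z=\big\{\zeta\in\mathbb C:\ |\zeta|\le K+1,\ \operatorname{dist}(\zeta,(-\infty,0])\ge1/(2K)\big\}.
\]
By Neumann series, $\|(\cP-\zeta)^{-1}\|\le2K$ for all $\zeta$ outside the interior of $Z$.

The compact set $Z$ does not contain zero and has connected complement. By Runge's theorem, $1/\zeta$ is a uniform limit of polynomials on $Z$. Thus there is a polynomial $q$, depending only on $K$, with $q(0)=1$ and $|q|\le1/2$ on $Z$. We may take its coefficients real, since $Z$ is symmetric about the real axis. Cauchy's formula gives
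\[
\|q(\cP)^j\|\le\frac{K\,\operatorname{length}(\partial Z)}{\pi}\,2^{-j}.
\]
After $j\deg q$ steps, GMRES has reduced the preconditioned residual at least by this factor. This proves the claim on restarts. The error estimate follows because $\|\cP\|\le K$ and $\|\cP^{-1}\|\le K$.
\end{proof}

In radiation transport, the reaction conserves the sum of the groups and drives the solution towards a local equilibrium $\pi(x)$, such as the Planck spectrum at the local temperature. Such a matrix need not be accretive in any single inner product on $\mathbb R^G$. The next theorem covers one implicit time step of length $1/\mu$, and also the steady problem if the equilibrium varies slowly enough. It requires neither detailed balance nor any regularity of the rates from cell to cell.

\begin{thm}\label{thm:eq}
In place of accretivity, suppose that $\Sigma$ is constant on each cell, with nonpositive off-diagonal entries and nonnegative column sums. Suppose that there are vectors $\pi_\kappa$ with positive entries such that $\Sigma|_\kappa\,\pi_\kappa\ge0$ entrywise and
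\[
|\log\pi_{\kappa_+,g}-\log\pi_{\kappa_-,g}|\le\min\{1,\Lambda h_F\}
\]
for every group $g$ and every face $F$ between cells $\kappa_\pm$. Let $\Pi|_\kappa=\operatorname{diag}\pi_\kappa$. There is $\delta\simeq1$ such that, if $\Lambda^2\le\delta^2(1+\mu)$, the form
\[
\cA_h(\Pi^{1/2}u,\Pi^{-1/2}v)+\mu(u,v)
\]
is the sum of a form satisfying Assumption \ref{ass:r} and a form satisfying \eqref{eq:b} with $c_b,C_b\simeq1$. Hence Theorem \ref{thm:gmres} applies to this diagonally rescaled system, uniformly in $\Sigma$, $\varepsilon$, $\pi$, $\mu$ and $G$.
\end{thm}

\begin{proof}
The matrix $\Sigma\Pi$ has nonpositive off-diagonal entries and nonnegative row and column sums. By Gershgorin's theorem, its symmetric part is positive semidefinite. Thus the new reaction matrix $\Pi^{-1/2}(\Sigma\Pi)\Pi^{-1/2}$ is accretive. It remains to check \eqref{eq:b} for
\[
b(u,v)=a_h(\Pi^{1/2}u,\Pi^{-1/2}v)+\mu(u,v).
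\]

The scaling changes only those terms of $a_h$ that couple two cells. Fix a group $g$ and an interior face $F$, and let $\omega=\kappa_+\cup\kappa_-$. For functions in this group, put $e_\pm(u,v)=a_h(u\chi_{\kappa_\pm},v\chi_{\kappa_\mp})$, where $\chi$ denotes an indicator function. With $t=\frac12\log(\pi_{\kappa_+,g}/\pi_{\kappa_-,g})$, the change on this face is
\[
(\cosh t-1)(e_++e_-)+(\sinh t)(e_+-e_-).
\]
By \eqref{eq:ah} and inverse inequalities, $|e_\pm(u,v)|\lesssim h_F^{-2}\|u\|_\omega\|v\|_\omega$. The form $e=e_+-e_-$ is antisymmetric, so it vanishes when both arguments are constant on $\omega$. With the means $u^0,v^0$ on $\omega$, we therefore have $e(u,v)=e(u-u^0,v)+e(u^0,v-v^0)$. By \eqref{eq:means} and the Poincar\'e inequality,
\[
|e(u,v)|\lesssim h_F^{-1}\big(|u|_{h,F}\|v\|_\omega+\|u\|_\omega|v|_{h,F}\big).
\]
Now use $|t|\le\min\{1,\Lambda h_F\}$ and sum over faces and groups:
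\[
|b(u,v)-a_h(u,v)-\mu(u,v)|\lesssim\Lambda\big(|u|_h\|v\|+\|u\||v|_h\big)+\Lambda^2\|u\|\|v\|.
\]
Lemma \ref{lem:dg} gives $(1+\mu)\|v\|^2\lesssim\|v\|_{h,\mu}^2$. So the right side is $\lesssim(\delta+\delta^2)\|u\|_{h,\mu}\|v\|_{h,\mu}$, and \eqref{eq:b} follows from \eqref{eq:ah} for small $\delta$.
\end{proof}

\section{Counterexamples}\label{sec:ex}

We now show that simpler coarse levels do not give these results. Throughout, $\Omega=(0,1)^d$, $G=2$ and $\eta_g=1$. The mesh $\mesh_\ell$ consists of the dyadic cubes of side $h_\ell$, and the problem is posed on $\mesh_L$. The form $\cA_\ell$ is the IP-DG form on $\mesh_\ell$ plus the exactly integrated reaction term. Functionals are identified with functions through $L^2$.

\subsection{Two groups with a turning kernel}

Let $n(t)=(\cos t,-\sin t)^\T$ and $P(t)=n(t)n(t)^\T$. Write $P_i$ for the value of $P$ at the first coordinate of $x_i$, and set $\Sigma|_\kappa=P_\kappa$ for $\kappa\in\mesh_L$. This is a symmetric singular M-matrix.

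\begin{prop}\label{prop:turn}
For this reaction and large $L$, the following hold.
\begin{enumerate}
\item[(a)] The two-level additive Schwarz method with cell-wise subdomains and coarse form $\cA_{L-1}$ has condition number $\gtrsim h_L^{-2}$, for all $\varepsilon$ below a threshold depending on $L$.
\item[(b)] If the affine functions in Section \ref{sec:def} are replaced by constants, then $\cB\cA_L$ has condition number $\gtrsim L$ for all $\varepsilon\le h_L^2$.
\end{enumerate}
\end{prop}

\begin{proof}
In both cases, functions supported in one cell show that the largest eigenvalue is $\gtrsim1$. To bound the smallest one, fix $\varphi\in C_c^\infty(\Omega)$ with $\varphi=1$ on $\Omega'=[1/4,3/4]^d$. On each cell, let $v_*$ be the $d$-linear interpolant of $\varphi$ times $(\sin t,\cos t)^\T$, where $t$ is the first coordinate of $x_\kappa$. Then $\Sigma v_*=0$, and the jumps of $v_*$ are $O(h_L)$. Hence
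\[
\cA_L(v_*,v_*)\lesssim1,\qquad\|v_*\|\simeq\|v_*\|_{\Omega'}\simeq1.
\]

(a) A vector polynomial that is orthogonal to two independent vectors, each on an open set, is zero. So the reaction term is positive definite on the coarse space, and $\cA_{L-1}^{-1}\to0$ as $\varepsilon\to0$. The cell solves have norm $\lesssim h_L^2$. For small $\varepsilon$, the quadratic form of the preconditioner at $v_*$ is therefore $\lesssim h_L^2$. On the other hand, $(\cA_L^{-1}v_*,v_*)\ge\|v_*\|^4/\cA_L(v_*,v_*)\gtrsim1$.

(b) Now $M_z$ is a scalar, and all cells have their parents on level $L-1$. We use the identity
\begin{equation}\label{eq:rot}
\tfrac12\big(P(t+s)+P(t-s)\big)=\cos^2\!s\;P(t)+\sin^2\!s\;(I-P(t)),
\end{equation}
and the fact that $Y_i$ is monotone in the symmetric matrix $S_i$. We claim that, for nodes $z\in\cN_\ell$ with $x_z\in\Omega$,
\begin{equation}\label{eq:lower}
S_z\ge M_z\big(\alpha P_z+h_\ell^2\nu_\ell(I-P_z)\big),
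\end{equation}
where $\alpha\in(0,1]$ depends only on $d$, and
\[
\nu_{L-1}=0,\qquad\nu_{\ell-1}=\frac{(1-h_\ell^2)\nu_\ell}{1+h_\ell^2\nu_\ell}+\frac\alpha8.
\]
Since $\varepsilon\le h_\kappa^2$, we have $Y_\kappa\ge\frac12M_\kappa P_\kappa$. The children of $z$ are placed symmetrically about $x_z$, so \eqref{eq:rot} gives \eqref{eq:lower} on level $L-1$. If \eqref{eq:lower} holds for a node $i$ of level $\ell$, then
\[
Y_i\ge M_i\Big(\frac\alpha2P_i+\frac{h_\ell^2\nu_\ell}{1+h_\ell^2\nu_\ell}(I-P_i)\Big).
\]
For $z\in\cN_{\ell-1}$ with $x_z\in\Omega$ we have $\sum_i\theta_{iz}M_i=4M_z$. By \eqref{eq:rot}, the weighted mean of the $P_i$ is $(1-s)P_z+s(I-P_z)$ with $s=\frac12\sin^2h_\ell\in[h_\ell^2/4,h_\ell^2/2]$. This proves \eqref{eq:lower} on level $\ell-1$.

We have $\nu_\ell\le L$, and so $\nu_{\ell-1}\ge\nu_\ell+\alpha/8-h_\ell^2L(L+1)$. Consequently $\nu_\ell\gtrsim L$ for $\ell=\lceil L/2\rceil$, which we now fix.

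Lemmas \ref{lem:yosida}--\ref{lem:sandwich} and \ref{lem:recon} and the construction of $\tilde a$ remain valid for constants. Let $\bu$ be the extension of $v_*$ that defines $\tilde a$, and put $E=(\cB^{-1}v_*,v_*)\ge\Xi(\bu)$. By \eqref{eq:unroll} and \eqref{eq:refine}, $W_\ell=\sum_{z\in\cN_\ell}\phi_zu_z$. Sum \eqref{eq:local} with $\bv=\bu$ over the cells and the nodes of level greater than $\ell$, and drop nonnegative terms. With \eqref{eq:lower}, this gives
\[
E\ge\sum_{z\in\cN_\ell}u_z^\T S_zu_z\gtrsim L\|W_\ell\|_{\Omega'}^2.
\]
By \eqref{eq:W} and \eqref{eq:uW}, $\|v_*-W_\ell\|_\Omega^2\lesssim h_\ell^2E$. Therefore $1\lesssim(L^{-1}+h_\ell^2)E$, and $E\gtrsim L\,\cA_L(v_*,v_*)$.
\end{proof}

\subsection{Space dependent reaction rate}

The second example lies in the class considered in \cite{LK}:
\[
\Sigma=\sigma(x)\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad0\le\sigma\in C^\infty(\overline\Omega).
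\]
Let $\cM_L$ be the V-cycle of that paper with the additive cell-wise smoother. It uses the forms $\cA_\ell$, the natural embeddings and their $L^2$-adjoints, an exact solve on $\mesh_0$, and $m$ pre- and post-smoothing steps. We allow any fixed damping factor.

\begin{prop}\label{prop:vcycle}
There is one such function $\sigma$ for which, whatever $m\ge1$ is fixed, no constants $0<c\le C$ satisfy
\begin{equation}\label{eq:equiv}
c\,(\cA_L^{-1}f,f)\le(\cM_Lf,f)\le C\,(\cA_L^{-1}f,f)\qquad\text{for all }L,\ \varepsilon\text{ and }f.
\end{equation}
\end{prop}

\begin{proof}
Functions of the form $(w,-w)$ are invariant under all operators involved. So we consider the scalar problem with reaction $2\sigma/\varepsilon$.

Choose disjoint dyadic cubes $Q_j\subset\Omega$ with sides $s_j\to0$. Let $Q_j'$ be the concentric cube of half the side, and define $n_j$ by $h_{n_j}=s_j^3$. Points have zero capacity for $d\ge2$. Hence there is a smooth function $\varphi_j$, compactly supported in the interior of $Q_j$, that vanishes near the centers of all cells of $\mesh_{n_j}$ and satisfies
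\[
\int_{Q_j'}\varphi_j\,dx\gtrsim s_j^d,\qquad\|\nabla\varphi_j\|^2\lesssim s_j^{d-2}.
\]
Let $\sigma_j\ge0$ be smooth, supported in the interior of $Q_j$ away from the support of $\varphi_j$, and positive at those centers that lie in $Q_j$. Then $\sigma=\sum_j2^{-j}\sigma_j/\|\sigma_j\|_{C^j}$ is smooth.

Fix a large $j$, and let $f$ be the indicator function of $Q_j'$. Fix $L>n_j$ so large that the $d$-linear interpolant of $\varphi_j$ satisfies the same two bounds and vanishes where $\sigma>0$. Testing with it gives
\begin{equation}\label{eq:exact}
(\cA_L^{-1}f,f)\gtrsim s_j^{d+2}\qquad\text{for all }\varepsilon.
\end{equation}

Next we show that $\cM_L$ acts locally inside $Q_j$ as $\varepsilon\to0$. Call a cell of any level \emph{inert} if $\sigma$ vanishes on it, and \emph{reactive} otherwise. On a reactive cell the reaction block is positive definite, so the cell solve has norm $O(\varepsilon)$. Let $U$ be a set. A residual is \emph{confined to $U$} if it is $O(1)$, and is $O(\varepsilon)$ on the inert cells not contained in $U$. An iterate is confined to $U$ if it is $O(1)$, and is $O(\varepsilon)$ on all reactive cells and on all cells not contained in $U$. The constants here may depend on $L$.

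Cell solves turn confined residuals into confined iterates. The embedding preserves confined iterates, since a cell containing a reactive cell is reactive. The operator $\cA_\ell$ turns confined iterates into confined residuals, provided $U$ is replaced by its $h_\ell$-neighborhood in the maximum norm. Restriction to level $\ell$ preserves confined residuals with the same enlargement.

Start the cycle with a right side independent of $\varepsilon$ and supported in $U\subset Q_j'$. On reaching level $n_j$, the set $U$ has grown by $O(mh_{n_j})$. It still lies in $Q_j$, where this level has no inert cell. So the residual is confined to the empty set, and the same holds for everything computed on this and the coarser levels. The way back enlarges $U$ by another $O(mh_{n_j})$. Thus there is a dyadic number $R\simeq ms_j^3$ such that the output is $O(\varepsilon)$ outside the $R$-neighborhood of the original set.

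Split $f=\sum_kf_k$ into indicator functions of cubes of side $R$, and suppose that \eqref{eq:equiv} holds. Then the quadratic form of $\cM_L$ is nonnegative, and $(\cM_Lf_k,f_{k'})=O(\varepsilon)$ unless the two cubes touch. Hence
\[
(\cM_Lf,f)\le3^d\sum_k(\cM_Lf_k,f_k)+O(\varepsilon)\le3^dC\sum_k(\cA_L^{-1}f_k,f_k)+O(\varepsilon).
\]
The discrete Sobolev inequality $\|v\|_{L^4}\lesssim\|v\|_h$, valid for $d\le3$ \cite[Theorem 5.3]{DE}, gives $(\cA_L^{-1}f_k,f_k)\lesssim\|f_k\|_{L^{4/3}}^2=R^{3d/2}$. There are at most $(s_j/R)^d$ cubes. Letting $\varepsilon\to0$ and using \eqref{eq:exact}, we obtain
\[
c/C\lesssim R^{d/2}s_j^{-2}\lesssim ms_j.
\]
This is impossible for large $j$.
\end{proof}

\section{Conclusions}

The local recursion \eqref{eq:riccati}, acting on affine functions, yields a preconditioner of linear cost that is uniform over all accretive reaction matrices and all numbers of groups. The inertial subspace need not be known, smooth or resolved on any coarse level, and no elliptic regularity is used. The standard coarse spaces with additive cell-wise smoothers do not achieve this, and neither does the same recursion on constants.

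The estimates assume exact arithmetic, and we have not measured their constants numerically. They are not uniform in the polynomial degree or in the spatial contrast of a diffusion coefficient. Steady conservative systems that are not accretive and whose equilibrium varies strongly in space lie outside Theorem \ref{thm:eq} and remain open.

\end{document}
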